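# Competition, phase coexistence and the emergence of Zipf's law in communities of adaptive systems

Claude

*Autonomous unpublished manuscript*

## Abstract

It has been proposed that agents who try to model one another, while being hard to model themselves, are driven to a phase transition. The evidence comes from simulations and expansions for families with few parameters. Here we let each agent choose an arbitrary symmetric nearest-neighbour interaction between $q$-state units on a $d$-dimensional lattice, $d\ge2$, subject only to a sufficiently large bound on the couplings. Fitness is built from Kullback–Leibler divergences through a convex potential whose slope is bounded above and below. For any positive degree of competition and all sufficiently large $q$, we prove that in the thermodynamic limit every agent of every equilibrium community lies exactly on a first-order transition. An almost frozen phase coexists there with an almost completely random one. As a consequence, the agents obey Zipf's law with exponent one, up to subexponential factors, over nearly the whole logarithmic range of ranks. The theorem also covers the stationary states of the adaptive Langevin dynamics of an infinite community, at any fixed noise level. It fails without competition, and its analogue fails for binary units with all-to-all pair couplings.

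## 1. Introduction

Many biological networks appear to operate at the border between order and disorder [1, 2]. One of the main empirical signatures is Zipf's law: the $k$-th most likely configuration of the network has probability of order $1/k$. In thermodynamic terms, entropy equals energy over an extensive range [1]. This property is exceptional among Gibbs measures, so it calls for a mechanism.

Hidalgo and coworkers proposed a social mechanism [3, 4]. Each agent is a probability distribution, and it adapts so as to describe the other agents well. Under competition it also gains by being badly described by them. In [4], simulations and a moment expansion indicate that competition moves the community towards the peak of the Fisher information. The examples are mean-field Ising models with one or two parameters, and the attractor was not determined analytically for more than one parameter.

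The main question was thereby left open. Is the transition selected by the game, or by the choice of a small family built around a critical point? If agents can adjust all their couplings, the interactions at a thermal first-order transition form a set of measure zero, and there is no evident reason to find the agents there.

We show that the game does select this set when the units have many states (Theorem 2). The number of parameters stays fixed as the system grows, and the tuning becomes exact. The outcome differs from the picture in [4] in two ways: the transition is discontinuous, and the community does not reach a consensus. Zipf's law follows from the coexistence of phases (Corollary 3).

Several earlier results are related. Zipf's law has been derived from fluctuating hidden variables [5], from maximally informative representations [6], and from linear Pareto fronts [7]. Self-organization to a first-order transition was proposed in [8], through slow driving and dissipation. Rigorous self-organized criticality is known for Ising-type models whose temperature is a prescribed function of the configuration [9, 10], and for activated random walk [11]. In these self-organizing models the underlying system and its transition are given in advance. Here the interaction is unknown, and the existence of its transition is part of the conclusion.

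We use the methods developed for the large-$q$ Potts model [12], in particular chessboard estimates [13, 14] and the forbidden-gap argument [12, 15]. The new technical ingredient is a bound on the response of a low-entropy phase that holds uniformly over all interactions.

Section 2 fixes the notation and Section 3 defines the model. Section 4 contains the main results, and Section 5 shows where the mechanism stops working. The lattice estimates are proved in the appendices.

## 2. Mathematical preliminaries

An agent consists of $M=L^d$ units on the torus $(\mathbb Z/L\mathbb Z)^d$, with $L$ even and $d\ge2$. Each unit takes one of $q$ values, called letters. For $q=2^k$ it may be regarded as a module of $k$ binary units. We write $\ell=\log q$.

The parameter of an agent is a symmetric $q\times q$ matrix $x$, and its internal state is

$$
P_L(s|x)=\exp\Big(\frac1d\sum_{\text{bonds }ij}x(s_i,s_j)-M\psi_L(x)\Big)=e^{M(\langle n(s),x\rangle-\psi_L(x))}. \tag{1}
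$$

Here $\psi_L$ is the normalization, $n(s)$ is the empirical distribution of $(s_i,s_j)$ over ordered pairs of neighbours, and $\langle m,f\rangle=\sum_{a,b}m(a,b)f(a,b)$. External fields are included in (1). Adding a constant to $x$ changes nothing. We let $\mathbf 1_{ab}$ be the indicator of $\{(a,b),(b,a)\}$ and put $m[ab]=\langle m,\mathbf 1_{ab}\rangle$.

**The pressure.** The functions $\psi_L$ are convex and 1-Lipschitz in the maximum norm. They converge locally uniformly to a function $\psi$. The elements of the subdifferential $\partial\psi(x)$ are symmetric probability matrices. They are the bond statistics of the translation-invariant Gibbs states, averaged over directions [16], and we call them *phases*.

We use the following standard facts [17, §§24–25].

- If $x_L\to x$, every limit point of $\nabla\psi_L(x_L)$ lies in $\partial\psi(x)$.
- The map $\partial\psi$ is monotone and upper semicontinuous.
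- $\partial\psi(x)$ is the convex hull of the set $\partial^*\psi(x)$ of limits of gradients $\nabla\psi(x_k)$ with $x_k\to x$.

We also use Chernoff's bound in the following form. If $\langle m,f\rangle>t$ for all $m\in\partial\psi(y)$, there is $\alpha>0$ such that

$$
P_L\big(\langle n,f\rangle\le t\,\big|\,y'\big)\le e^{-\alpha M}\quad\text{for all $y'$ near $y$ and all large $L$.} \tag{2}
$$

**Energy and entropy.** Define the normalized energy $e_x=\psi(x)-x$. It satisfies

$$
\sum_b e^{-2e_x(a,b)}\le1\quad\text{for each }a,\qquad\qquad \frac1{q^2}\sum_{a,b}e_x(a,b)\ge\ell. \tag{3}
$$

The first bound comes from keeping only the configurations with letter $a$ on all even sites. It implies $e_x\ge0$. The second is Jensen's inequality for the uniform measure.

The entropy per site of a phase $m\in\partial\psi(x)$ is $\langle m,e_x\rangle\in[0,\ell]$. Let $h_-(x)$ and $h_+(x)$ be its smallest and largest values. They are the limits of the entropy of $\beta x$ as $\beta\downarrow1$ and $\beta\uparrow1$. Thus $h_-(x)<h_+(x)$ means that $x$ lies at a *first-order transition in temperature*. Since $\psi$ is differentiable almost everywhere, such $x$ form a null set.

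**The Kullback–Leibler divergence.** As in [4], $D(y,x)$ is the information lost when $P_L(\cdot|x)$ is used to describe $P_L(\cdot|y)$. Uniformly on compact sets,

$$
D(y,x)/M=\langle\nabla\psi_L(y),\,e_x-e_y\rangle+o(1). \tag{4}
$$

**The chessboard estimate.** Label the corners of each unit cube $Q$ by their coordinates modulo 2, and let $s_Q$ be the configuration read with these labels. For a nonnegative function $f$ of a cube configuration, put $\|f\|=\big(\sum_s\prod_Qf(s_Q)\big)^{1/M}$. For any finite alphabet and any nonnegative $f_Q$ [13, 14],

$$
\sum_s\prod_Qf_Q(s_Q)\le\prod_Q\|f_Q\|. \tag{5}
$$

Expanding the product gives $\|f+g\|\le\|f\|+\|g\|$.

A cube has $r=d2^{d-1}$ bonds. Let $f_x$ be the exponential of the average of $x$ over these bonds. Then $P_L(s|x)\propto\prod_Qf_x(s_Q)$ and $\|f_x\|=e^{\psi_L(x)}$.

## 3. Model

### Original adaptive model

In [4], an agent $x$ facing an agent $y$ descends the potential $V(D(y,x))+(2\nu-1)V(D(x,y))$, with added thermal noise. The value $\nu=1/2$ is neutral, larger values describe cooperation, and smaller values describe competition. We put $\lambda=1-2\nu$.

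### Model with unrestricted interactions

We keep this potential and apply $V$ to the divergence per site. We assume that $V$ is convex and continuously differentiable, with

$$V(0)=0,\qquad 1\le V'\le\Lambda .$$

We extend $V$ linearly to negative arguments. The agents choose any matrix in

$$
X=\{x:\ \max|x(a,b)|\le K\},\qquad K\ge K_0:=4r\log q .
$$

The bound $K$ provides compactness. None of the constants $C$ and $q_0$ below depends on it.

A *community* is a probability measure $\rho$ on $X$. The fitness per site of an agent $x$ is

$$
F_L(x;\rho)=\int\Big[\lambda V\Big(\frac{D(x,y)}M\Big)-V\Big(\frac{D(y,x)}M\Big)\Big]\rho(dy). \tag{6}
$$

For $V(D)=D$, the choice simulated under competition in [4], $-MF_L$ is exactly the potential of that paper.

We call a sequence of communities $\rho_L$ *stable* if no mutant has an extensive advantage, that is,

$$
\max_{x\in X}F_L(x;\rho_L)-\int F_L(x;\rho_L)\,\rho_L(dx)\longrightarrow0\qquad(L\to\infty).
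$$

This notion covers the usual outcomes of adaptation and selection.

**Proposition 1.** *The following communities exist for each $L$, and each kind forms a stable sequence:*

1. *symmetric mixed Nash equilibria of (6);*
2. *stationary states, at any fixed $T>0$, of the infinite-community dynamics $\dot x=M\nabla F_L(x;\rho_t)+\sqrt{2T}\,\xi(t)$, where $\xi$ is white noise, $\rho_t$ is the law of $x(t)$, and the motion is reflected at the boundary of $X$;*
3. *for $\nu=0$, time averages over $[0,t_L]$, with $t_L\ge1$, of the replicator dynamics $\partial_t\rho_t=MF_L(\cdot\,;\rho_t)\rho_t$, started from a fixed density that is bounded below.*

The proof is in Appendix D.

## 4. Analytical results

From now on $C$ denotes constants that depend only on $d,\nu,\Lambda$ and may change from line to line. We take $q$ large in terms of the same data, and set

$$
\eta=q^{-4^{-d}},\qquad \zeta=\sqrt\eta .
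$$

Note that $\ell^2/q\ll\eta\ell^2\ll\zeta\ll1$.

**Theorem 2.** *Let $d\ge2$ and $0\le\nu<1/2$, and let $V$ be as in Section 3. There are $C$ and $q_0$, depending only on $d,\nu,\Lambda$, such that the following holds for all $q\ge q_0$, all $K\ge K_0$ and every stable sequence $\rho_L$.*

*(a) If $\rho$ is a weak limit point of $\rho_L$, then every $x$ in the support of $\rho$ lies at a first-order transition, with*

$$
h_-(x)\le \frac{C\log^2q}{q},\qquad h_+(x)>\log q-\zeta .
$$

*(b) For large $L$, the mean entropy per site of the agents is at most $C\ell^2/q$, and*

$$\iint V\big(D(y,x)/M\big)\,\rho_L(dx)\rho_L(dy)\ge V(\ell)-C\ell^2/q .$$

By (a), the entropy jumps across almost its entire range, and it does so exactly at the temperature at which the agent operates. By (b), the agents occupy the ordered side of their transitions and are very different from one another.

**Corollary 3.** *In the setting of Theorem 2, let $x_L\to x\in\operatorname{supp}\rho$. Let $p_L(k)$ be the $k$-th largest value of $P_L(\cdot|x_L)$. Then*

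$$
p_L(k)=\frac{e^{o(M)}}{k}\qquad\text{uniformly for }\ e^{\zeta M}\le k\le q^Me^{-\zeta M}.
$$

*Moreover, the Fisher information per site $\chi_L(\beta)=\partial_\beta^2\psi_L(\beta x_L)$ satisfies, for every $\delta>0$,*

$$\liminf_{L\to\infty}\int_{1-\delta}^{1+\delta}\chi_L(\beta)\,d\beta\ge\log q-2\zeta .$$

*In particular, it has a diverging peak whose position tends to $\beta=1$.*

The proof has three steps. First, an agent can cheaply hide in a private frozen pattern, and competition forces all agents to have almost no entropy. Second, a frozen phase responds very little to changes in the couplings. Third, an agent can therefore heat itself up, and so describe the others better, at almost no cost. This remains profitable until a disordered phase is about to take over.

### 4.1 The game in infinite volume

Let $\pi_L$ be the law of $(y,\nabla\psi_L(y))$ under $\rho_L$. Pass to a subsequence along which $\pi_L\to\pi$, where $\pi$ has first marginal $\rho$. The support of $\pi$ lies in the graph of $\partial\psi$. For any symmetric $x$ and any probability matrix $m$, define

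$$
A(x,m)=\int V(\langle m,e_y-e_x\rangle)\,\pi(dy,d\mu),\qquad
B(x)=\int V(\langle \mu,e_x-e_y\rangle)\,\pi(dy,d\mu),
$$

and put $F(x,m)=\lambda A(x,m)-B(x)$.

By (4) and equicontinuity, $F_L(x;\rho_L)=F(x,\nabla\psi_L(x))+o(1)$ uniformly on $X$. Stability therefore gives $\max_XF_L\to v:=\int F\,d\pi$. Taking limit points of $\nabla\psi_L(z)$, we find that

$$
\text{every $z\in X$ has a phase $m\in\partial\psi(z)$ with }F(z,m)\le v. \tag{7}
$$

Each point of $\operatorname{supp}\pi$ is a limit of points $(x_L,\nabla\psi_L(x_L))$, so $F\le v$ there. Since $v$ is the mean of the continuous function $F$,

$$
F=v\quad\text{on }\operatorname{supp}\pi. \tag{8}
$$

### 4.2 Competition freezes the agents

A *checkerboard* of the pair $\{a,b\}$ has one of these letters on all even sites and the other on all odd sites. We allow $a=b$. The next lemma, proved in Appendix A, traps an agent in a checkerboard while barely raising the energy of the other letters.

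**Lemma 4.** *For every symmetric $x$ and every pair $\{a,b\}$ there is $z\in X$ with these properties.*

- *Every $m\in\partial\psi(z)$ has $m[ab]\ge1-q^{-2}$ and $\langle m,e_z\rangle\le C\ell/q$.*
- *$e_z\le e_x+2/q$ on the entries involving neither $a$ nor $b$, and $e_z\le K_0+2/q$ on the others.*

Let $g$ be the infimum of $B$ over all symmetric matrices, and put $c(a,b)=\int V(e_y(a,b))\,d\pi$.

**Lemma 5.** *With $\varepsilon=C\ell^2/q$ for a suitable $C$:*

- *$g\ge V(\ell)-\varepsilon$, and $c(a,b)\le V(\ell)+\varepsilon$ for all $a,b$;*
- *if $m\in\partial\psi(x)$ and $F(x,m)\ge v$, then $\langle m,e_x\rangle\le\varepsilon$.*

*Proof.* Let $p(a)=\int\sum_b\mu(a,b)\,d\pi$ be the frequency of the letter $a$ in the community.

Take $z$ from Lemma 4 and any $m\in\partial\psi(z)$. Since $V'\le\Lambda$ and $0\le e_y\le V(e_y)$,

$$
A(z,m)\ge(1-\Lambda q^{-2})\,c(a,b)-C\ell/q,\qquad B(z)\le B(x)+C\ell\,\big(1/q+p(a)+p(b)\big).
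$$

Using (7) and minimizing over $x$, we obtain

$$
\lambda(1-\Lambda q^{-2})\,c(a,b)\le v+g+C\ell\,\big(1/q+p(a)+p(b)\big). \tag{9}
$$

Average this over all $(a,b)$. By (3) and the convexity of $V$, the average of $c$ is at least $V(\ell)$. Hence

$$
v+g\ge\lambda V(\ell)-C\ell/q. \tag{10}
$$

On the other hand $\int A\,d\pi=\int B\,d\pi\ge g$. Thus $v\le-(1-\lambda)g$, that is,

$$
v+g\le\lambda g. \tag{11}
$$

Together, (10) and (11) give $g\ge V(\ell)-C\ell/q$.

Now evaluate $B$ at the model of independent units with a unit field on the letter $a$. Its pressure is $\log(q-1+e)\le\ell+2/q$. Since $e_y\ge0$ and $V'\ge1$,

$$g\le V(\ell)+2\Lambda/q-p(a).$$

It follows that $p(a)\le C\ell/q$ for every $a$. Inserting these bounds and (11) into (9) gives $c(a,b)\le V(\ell)+C\ell^2/q$.

Finally, let $m\in\partial\psi(x)$ have entropy $h$. By $V'\ge1$ and Jensen's inequality, $A(x,m)\le\langle m,c\rangle-h$. If $F(x,m)\ge v$, then

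$$\lambda\big(V(\ell)+C\ell^2/q-h\big)\ge v+g,$$

and (10) gives $h\le C\ell^2/q$. ∎

### 4.3 Frozen phases are rigid

Call the pair $\{a,b\}$ *frozen at $y$* if $e_y(a,b)<q^{-1/2}$. This is an open condition on $y$. The next two lemmas hold for all symmetric matrices and do not involve the game. They are proved in Appendices B and C.

**Lemma 6.**

*(i) If $\{a,b\}$ is frozen at $y$, every $m\in\partial^*\psi(y)$ has either $m[ab]\le C\eta$ or $m[ab]\ge1-C\eta$.*

*(ii) If $\psi$ is differentiable at $y$ and $m=\nabla\psi(y)$ has entropy at most $q^{-3/4}$, then $m[ab]\ge1-C\eta$ for some pair $\{a,b\}$.*

For a symmetric matrix $f$, write
$$|f|_y=\max_{a,b}\frac{|f(a,b)|}{\ell+e_y(a,b)}.$$

**Lemma 7.** *Suppose that $\{a,b\}$ is frozen at $y$ and that $m[ab]>1/2$ for all $m\in\partial\psi(y)$. Then $\psi$ is differentiable on a ball around $y$. For $y',y''$ in this ball and all symmetric $f$,*

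$$
|\langle\nabla\psi(y')-\nabla\psi(y''),f\rangle|\le C\eta\ell^2\,|y'-y''|_y\,|f|_y .
$$

Lemma 7 rules out a steep but smooth crossover out of a frozen phase. This is where $d\ge2$ is needed.

### 4.4 A disordered phase must coexist

*Proof of Theorem 2.* Along the subsequence of Section 4.1, the two averages in (b) converge to $\int\langle m,e_x\rangle\,d\pi$ and $\int B\,d\pi\ge g$. Every subsequence contains one of this kind, so (b) follows from (8) and Lemma 5.

For (a), fix $x\in\operatorname{supp}\rho$.

*Step 1: the frozen phase.* By (8), some phase of $x$ has fitness $v$. Since $F(x,\cdot)$ is convex, there is $m^*\in\partial^*\psi(x)$ with $F(x,m^*)\ge v$. Lemma 5 gives $\langle m^*,e_x\rangle\le\varepsilon$, which is the bound on $h_-(x)$.

Choose points of differentiability $x_k\to x$ with $\nabla\psi(x_k)\to m^*$. By Lemma 6(ii), after passing to a subsequence, there is a single pair $\{a,b\}$ with $\nabla\psi(x_k)[ab]\ge1-C\eta$ for all $k$. Then $m^*[ab]\ge1/2$, so $e_x(a,b)\le2\varepsilon$ and the pair is frozen at $x$.

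*Step 2: a mutation.* Suppose, for a contradiction, that $h_+(x)\le\ell-\zeta$. Put

$$
\kappa=\ell-\zeta/2,\qquad w=e_x+\kappa\mathbf 1_{ab},\qquad z_t=x_k+tw .
$$

Moving along $w$ raises the temperature and adds a reward for the pair $\{a,b\}$.

By continuity and upper semicontinuity, there is a ball around $x$ such that, for every $z$ in it:

- $\{a,b\}$ is frozen at $z$;
- $\max|e_z-e_x|\le\varepsilon$;
- $\langle m,e_x\rangle\le\kappa-\zeta/4$ for all $m\in\partial\psi(z)$.

Fix $t_0\in(0,1)$, independent of $k$, so that $z_t$ stays in this ball for $0\le t\le t_0$ and all large $k$.

*Step 3: the mutant stays in the same phase.* Let $m\in\partial\psi(z_t)$. By monotonicity,

$$\langle m,w\rangle\ge\langle\nabla\psi(x_k),w\rangle\ge\kappa(1-C\eta).$$

Subtracting $\langle m,e_x\rangle$ gives $\kappa\,m[ab]\ge\zeta/4-C\eta\ell$. Since $\zeta\gg\eta\ell$, this excludes the first alternative of Lemma 6(i). Hence $m[ab]\ge1-C\eta$ on $\partial^*\psi(z_t)$, and so on all of $\partial\psi(z_t)$.

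Lemma 7 now applies at every point of the segment, where $|w|_{z_t}\le2$. Thus $m_t=\nabla\psi(z_t)$ is Lipschitz in $t$, and for almost every $t$

$$
|\langle\dot m_t,f\rangle|\le C\eta\ell^2|f|_{z_t}\quad\text{for all symmetric }f. \tag{12}
$$

For large $k$ we have $\langle m_0,w\rangle\le\kappa+2\varepsilon$. Taking $f=w$ in (12) gives

$$
\langle m_t,w\rangle\le\kappa+2\varepsilon+C\eta\ell^2. \tag{13}
$$

*Step 4: the mutant is fitter.* Write $e_t=e_{z_t}$. Then $\dot e_t=\langle m_t,w\rangle-w$, so $\langle m_t,\dot e_t\rangle=0$. Hence

$$
\frac d{dt}A(z_t,m_t)=\langle\dot m_t,f_t\rangle,\qquad f_t=\int V'(\langle m_t,e_y-e_t\rangle)\,(e_y-e_t)\,d\pi .
$$

By Lemma 5, $|f_t|\le\Lambda(c+e_t)\le C(\ell+e_t)$ entrywise. By (12), this derivative is at most $C\eta\ell^2$ in absolute value.

To treat $B$, put $u=\langle\mu,e_t-e_y\rangle$. Then $\langle\mu,w\rangle\ge\langle\mu,e_x\rangle\ge u-\varepsilon$. With (13), this gives $\langle\mu-m_t,w\rangle\ge u-(\ell-\zeta/4)$. By the convexity of $V$ and Lemma 5,

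$$
-\frac d{dt}B(z_t)=\int V'(u)\,\langle\mu-m_t,w\rangle\,d\pi\ \ge\ B(z_t)-V(\ell-\zeta/4)\ \ge\ \zeta/4-\varepsilon .
$$

Therefore $\frac d{dt}F(z_t,m_t)\ge\zeta/8$ for almost every $t$. Since $F(x_k,m_0)\to F(x,m^*)\ge v$, we obtain $F(z_{t_0},m_{t_0})>v$ for large $k$.

Up to an additive constant,

$$z_{t_0}=(x_k-x)+(1-t_0)x+t_0\kappa\mathbf 1_{ab}.$$

This matrix belongs to $X$ for large $k$, because $\kappa<K$. Its only phase is $m_{t_0}$, which contradicts (7). ∎

### 4.5 Zipf's law

*Proof of Corollary 3.* The bound $p_L(k)\le1/k$ is trivial. The lower bound comes from configurations in which the two phases share the volume.

Write $h_\pm=h_\pm(x)$ and fix a small $\delta>0$. If $\beta$ is close to 1 on the appropriate side, all phases of $\beta x$ have $\langle m,e_x\rangle$ within $\delta/4$ of $h_\pm$. Apply (2) at $\beta x$ on a torus of large even side $R$. Typical configurations then have $\langle n,e_x\rangle$ within $\delta/2$ of $h_\pm$. Each has probability at most $e^{-R^d(h_\pm-3\delta/4)}$, provided $\beta$ is close enough to 1.

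We thus obtain two families of configurations. They have at least $e^{R^d(h_\pm-\delta)}$ members, and these have energy $\langle n,e_x\rangle\le h_\pm+\delta$.

Let $u=M^{-1}\log k\in[\zeta,\ell-\zeta]$. By Theorem 2, for small $\delta$ we can write $u+3\delta=\theta h_-+(1-\theta)h_+$ with $\theta\in[0,1]$. Cut the large torus into blocks of side $R$. Fill a fraction $\theta$ of them from the first family and the rest from the second.

Block boundaries and leftover sites contribute errors per site of order $1/R+R/L$. For large $R$ and $L$ we therefore get at least $e^{M(u+\delta)}\ge k$ configurations of energy at most $u+5\delta$. Since $P_L(s|x_L)=e^{-M(\langle n(s),e_x\rangle+o(1))}$ uniformly in $s$, it follows that $p_L(k)\ge e^{-6\delta M}/k$.

Finally, the convex functions $\psi_L(\beta x_L)$ converge to $\psi(\beta x)$. The derivative of the limit jumps by $h_+-h_-\ge\ell-2\zeta$ at $\beta=1$. This gives the statement on $\chi_L$. ∎

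## 5. Limits of the mechanism: cooperation and binary units

If $\nu\ge1/2$, the fitness (6) is never positive, and it vanishes in any consensus $\rho=\delta_x$. Every consensus is then a Nash equilibrium, so the condition $\nu<1/2$ in Theorem 2 is sharp. This does not contradict the noise-driven drift that [4] found at $\nu=1/2$ for finite $M$, which is a finer effect.

The units also need some richness. Return to the binary, fully connected agents of [4], but let all their fields and pair couplings be free. The agents are now

$$P(s)\propto\exp\Big(\sum_ih_is_i+\sum_{i<j}J_{ij}s_is_j\Big),\qquad s\in\{\pm1\}^M .$$

Stability is defined as before.

**Proposition 8.** *Let $V(D)=D$ and $0<\lambda\le1$. Let $\theta>0$ solve $\sinh2\theta=2\theta(1+2\lambda)$, and put $\beta_\lambda=\theta/\tanh\theta>1$. The community with $h=0$ and $J_{ij}=\beta_\lambda\sigma_i\sigma_j/M$, where $\sigma$ is uniform on $\{\pm1\}^M$, is stable. The consensus at the Curie–Weiss critical point is not stable.*

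These agents are Curie–Weiss magnets up to a change of signs, and they lie strictly inside the ordered phase. For example, $\beta_1\approx1.60$.

*Proof.* Let $u$ be the uniform measure. Averaged over $\sigma$, both the agents' log-probabilities and their first two moments agree with those of $u$, the former up to a constant. So an agent $P$ has fitness $[\lambda D(P,u)-D(u,P)]/M$ plus a constant.

Let $I(m)=\int_0^m\operatorname{artanh}t\,dt$, and define $m\in[0,1)$ by $D(P,u)=MI(m)$. Write $P=u\,e^{H_1+H_2-\Psi}$, where $H_1$ and $H_2$ are the linear and quadratic terms. Then $\Psi=D(u,P)$. If $a_j$ is the mean of $H_j$ under $P$, then $a_1+a_2=MI(m)+\Psi$.

Flip each spin of $P$ independently with probability $(1-t)/2$, where $|t|<1$. By the Wyner–Ziv inequality [18], the resulting law has divergence at most $MI(|t|m)$ from $u$. Choose the sign of $t$ so that $ta_1\ge0$. The Gibbs variational principle gives

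$$
\Psi\ge ta_1+t^2a_2-MI(|t|m)\ge t^2\big(MI(m)+\Psi\big)-MI(|t|m).
$$

Solving for $\Psi$ and letting $|t|\to1$ yields $\Psi/M\ge mI'(m)/2-I(m)$. Therefore

$$
\frac{\lambda D(P,u)-D(u,P)}M\le(1+\lambda)I(m)-\frac{mI'(m)}2 .
$$

The right side has its maximum, which is positive, at $m=\tanh\theta$. The Curie–Weiss model at $\beta_\lambda$ has magnetization $\tanh\theta$ and attains this value as $M\to\infty$. This proves stability.

Let $P_c$ be the critical model, for which $D(P_c,u)=o(M)$. Let $P$ be the magnet at $\beta_\lambda$. Its fitness against $P_c$, averaged over $\sigma$, equals

$$\big[\lambda\big(D(P,u)+D(u,P_c)\big)-D(P_c,u)-D(u,P)\big]/M .$$

This stays positive as $M\to\infty$, so the critical consensus can be invaded. ∎

## 6. Discussion

The proposal of [3, 4] was that information-based fitness can place a system at the border between order and disorder. For lattice agents with many-state units, we have shown that competition does so exactly, without a family of models chosen for the purpose. The border serves the two parts of the fitness separately. The ordered phase is what the agent displays, and it is hard to predict because different agents use different patterns. The coexisting disordered phase keeps the agent's description of the others close to the best possible.

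The state so reached is one of self-organized coexistence in the sense of [8]. Its Fisher information has a diverging peak and its entropy is linear in its energy. These are two common diagnostics of criticality, yet here both come from a first-order transition. The Zipf law concerns exponentially large ranks, and it does not imply that a small sample will look Zipfian.

Some questions remain. We have not optimized $q_0$, and the smallest admissible $q$ is unknown. We have not treated the ratio form of fitness used in [3]. We have described all stationary states of the Langevin dynamics but have not proved convergence to them; for general zero-sum games such convergence can fail [19].

## Appendix A. Construction of the trap

*Proof of Lemma 4.* For $0\le\delta\le1$, define $z^\delta$ to be

- $\delta$ on the entries $(a,b)$ and $(b,a)$;
- $-K_0$ on the other entries involving $a$ or $b$;
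- $\max(-e_x,-K_0)$ elsewhere.

A cube containing a bond of value $-K_0$ has weight at most $e^{\delta-K_0/r}=e^\delta q^{-4}$. Any other cube is either a checkerboard of $\{a,b\}$ or contains neither letter. Hence

$$
f_{z^\delta}\le f'+e^\delta q^{-4},\qquad f'=e^\delta\,\mathbf 1_{\text{checkerboard}}+f_{-e_x}\mathbf 1_{\text{neither $a$ nor $b$}} .
$$

Cubes of the two types in $f'$ cannot touch, so $\|f'\|^M\le2e^{\delta M}+e^{M(\psi_L(x)-\psi(x))}$. Also $\|1\|=q$. The triangle inequality, together with the lower bound from a single checkerboard, gives

$$
\delta\le\psi(z^\delta)\le\delta+q^{-3}.
$$

Take $z=z^{1/q}\in X$. The bounds on $e_z$ follow at once. For $m\in\partial\psi(z)$, convexity gives

$$m[ab]/q\ge\psi(z)-\psi(z^0)\ge1/q-q^{-3}.$$

Thus $m[ab]\ge1-q^{-2}$ and $\langle m,e_z\rangle\le q^{-3}+(K_0+1)q^{-2}\le C\ell/q$. ∎

## Appendix B. A Peierls bound for all interactions

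Given a set $U$ of sites, call a cube *mixed* if it has corners both in $U$ and outside $U$.

**Lemma 9.** *Let $\{a,b\}$ be frozen at $y$, let $\sigma$ be one of its checkerboards, and let $U=\{i:s_i\ne\sigma_i\}$. For large $L$, locally uniformly in $y$, any $k$ given cubes are all mixed with probability at most $(C\eta)^k$.*

*Proof.* We may assume that $\sigma$ has $a$ on the even sites. For $1\le j\le d$, let $S_j=\mathbb Z^j\times(2\mathbb Z)^{d-j}$. Impose the constraint that even sites of $S_j$ carry $a$ and odd sites of $S_j$ do not carry $b$. Let $\varphi_j$ be the constrained pressure minus $\psi(y)$.

The interaction is bounded and the constraints are periodic and act on single sites. Hence $\varphi_j$ is the limit along any growing sequence of tori compatible with period 2, and the convergence is locally uniform in $y$.

For $j=d$ the odd sites are independent. By (3),

$$
\varphi_d=\tfrac12\log\sum_{b'\ne b}e^{-2e_y(a,b')}\le\tfrac12\log\big(1-e^{-2e_y(a,b)}\big)\le\tfrac12\log(2q^{-1/2}).
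$$

We claim that $\varphi_j\le\varphi_{j+1}/4$. The proof uses the diagonal torus of [14, §5.4]. For even $R$, take the coordinates $(v_1,v_{j+1})$ of a site modulo $(R,R)$ and $(R,-R)$, and take the other coordinates modulo $R$. Regard the fibre over each point of the plane as a single spin. Give each planar bond the weight of the couplings between its two fibres, times the fourth root of the internal weight of each fibre.

In the coordinates $(v_1+v_{j+1},\,v_1-v_{j+1})$, the plane consists of the points of $(\mathbb Z/2R\mathbb Z)^2$ whose coordinates have equal parity. Put dummy spins on the other points. Each unit square then contains exactly one planar bond, joining the corners labelled $(0,0)$ and $(1,1)$. So (5) applies with one function for each planar bond.

Now consider the planar bonds parallel to the first axis that have $v_{j+1}$ even. These are a quarter of all planar bonds. Imposing the $S_{j+1}$ constraint on their end fibres gives exactly the $S_j$ constraint. Imposing it on all planar bonds gives the $S_{j+1}$ constraint. By (5), the partition functions satisfy $Z_j\le Z_{j+1}^{1/4}Z^{3/4}$, which proves the claim. Consequently

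$$
e^{\varphi_1}\le(2q^{-1/2})^{2\cdot4^{-d}}<\tfrac32\eta .
$$

Return to the ordinary torus. A mixed cube contains a bond with one end agreeing with $\sigma$ and the other not. There are $2r$ such events. Imposing one of them on every cube gives the $S_1$ constraint, up to a lattice symmetry and an exchange of $a$ and $b$. Hence $\|f_y\mathbf 1_{\rm mixed}\|/\|f_y\|\le4r\eta$ for large $L$, and (5) completes the proof. ∎

A *contour* $\gamma$ is a connected component of the set of mixed cubes, where cubes sharing a corner are adjacent. Let $|\gamma|$ be its number of cubes. If $|\gamma|<L/4$, let $\Delta(\gamma)$ be its bounding box. This box has sides of length at most $|\gamma|$.

**Lemma 10.** *Let $U$ be a random set for which any $k$ given cubes are all mixed with probability at most $(C\eta)^k$. Outside an event of probability at most $e^{-\eta L}$, one of the sets $U$, $U^c$ has at most $C\eta M$ sites, and each of its connected components lies in a box $\Delta(\gamma)$.*

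We call this set the *minority*.

*Proof.* Put $Y=\sum_\gamma v(\gamma)$, where $v(\gamma)=\min\{(4|\gamma|)^d,M\}$. With $\theta=L^{1-d}$ we have $\theta v(\gamma)\le4|\gamma|$. At most $C^k$ connected sets of $k$ cubes contain a given cube, and distinct contours are disjoint. Expanding $\prod_\gamma\big(1+(e^{\theta v(\gamma)}-1)\big)$ therefore gives

$$
\mathbb E\,e^{\theta Y}\le\exp\Big(\theta M\sum_{k\ge1}(4k)^de^{4k}(C\eta)^k\Big)\le e^{C\eta L}.
$$

So $Y\le C\eta M<M$ outside an event of probability at most $e^{-\eta L}$. In that case all contours have $|\gamma|<L/4$, and their boxes contain at most $Y$ sites in total.

Lift $U$ periodically to $\mathbb Z^d$. Each contour lifts to copies of the same size. Let $\Gamma$ be a component of $U$ and $\Gamma'$ a component of $U^c$. Let $S$ be the component of $\mathbb Z^d\setminus\Gamma$ containing $\Gamma'$. Both $S$ and $S^c$ are connected, and every bond between them joins $U^c$ to $U$.

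These bonds are connected to one another through plaquettes, by Timár's argument [20]. Indeed, suppose they split into two nonempty classes with no plaquette meeting both. Then every plaquette, and hence every cycle, would meet each class an even number of times. But since $S$ and $S^c$ are connected, some cycle meets each class exactly once.

So all these bonds lie in one contour $\gamma$. The complement of $\Delta(\gamma)$ is connected because $d\ge2$. Hence $\Delta(\gamma)$ contains $S$ or $S^c$, and so it contains $\Gamma'$ or $\Gamma$. Thus, if some component of $U$ lies in no box, every component of $U^c$ lies in one. Projecting to the torus finishes the proof. ∎

## Appendix C. Forbidden gap and response of a frozen phase

*Proof of Lemma 6.* (i) Apply Lemmas 9 and 10 to the checkerboards of $\{a,b\}$, of which there are at most two. Outside an event of probability at most $2e^{-\eta L}$, one of the following holds:

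- $s$ differs from one checkerboard on at most $C\eta M$ sites, and $n[ab]\ge1-C\eta$;
- $s$ agrees with each checkerboard on at most $C\eta M$ sites, and $n[ab]\le C\eta$.

At a point of differentiability, $n$ converges in probability to $\nabla\psi$ by (2). This proves (i) at such points, and the general case follows by taking limits.

(ii) Suppose the conclusion fails. By (i), every frozen pair then has $m[ab]\le C\eta$.

Fix a straight path of $R=2\cdot4^d$ bonds. Each bond has law $\nabla\psi_L(y)\to m$. Since $\langle m,e_y\rangle\le q^{-3/4}$, the pairs that are not frozen have $m$-mass at most $q^{-1/4}$. So with probability at least $1/2$, all bonds of the path carry frozen pairs.

By (3), each letter belongs to at most one frozen pair. On this event the path therefore agrees with a checkerboard $\sigma$ of a frozen pair. There are at most $q$ such checkerboards.

For each of them, (2) and Lemma 10 show that the agreement set is the minority, with probability tending to one. If the path agrees with $\sigma$, it then lies in a box $\Delta(\gamma)$ with $|\gamma|\ge R$. This has probability at most

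$$\sum_{k\ge R}(C\eta)^k+o(1)\le Cq^{-2}+o(1).$$

Summing over $\sigma$ gives $1/2\le C/q$, which is false for large $q$. ∎

*Proof of Lemma 7.* Work at a point $y'$ in a small ball around $y$, where the pair is still frozen and $\max|e_{y'}-e_y|\le1$. Let $f$ be symmetric with $|f|_{y'}\le1$, and put $G=M\langle n,f\rangle$. We show that, uniformly in $y'$ and $f$ for large $L$,

$$
\operatorname{Var}G\le C\eta\ell^2M. \tag{14}
$$

The Hessian of $\psi_L$ in the direction $f$ is $\operatorname{Var}G/M$. So (14) and the Cauchy–Schwarz inequality give the stated Lipschitz bound for $\nabla\psi_L$. The Arzelà–Ascoli theorem then transfers it to $\psi$.

*Reduction to one checkerboard.* Let $\Omega$ be the event that $s$ differs from a fixed checkerboard $\sigma$ on at most $M/4$ sites. By (2) and the dichotomy in the previous proof, the union of $\Omega$ and its unit translate has probability $1-O(e^{-\eta L})$. These two events are equal or disjoint, and $G$ is translation invariant and of order at most $M$. Hence $P_L(\Omega|y')\ge1/3$ and $\operatorname{Var}G=\operatorname{Var}(G\,|\,\Omega)+o(1)$.

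Take independent copies $s,s'$. Let $U$ be the set of sites where at least one copy differs from $\sigma$. If both copies belong to $\Omega$, then $|U|\le M/2$. Therefore

$$
\operatorname{Var}G\le5\,\mathbb E\big[(G(s)-G(s'))^2;\ |U|\le M/2\big]+o(1).
$$

*Swapping components.* We use the exchange argument of disagreement percolation [21]. Write $G(s)-G(s')=\sum_\Gamma G_\Gamma$. Here $\Gamma$ runs over the components of $U$, and $G_\Gamma$ collects the bonds touching $\Gamma$.

Both copies equal $\sigma$ on the outer neighbours of $\Gamma$. So exchanging $s$ and $s'$ on $\Gamma$ preserves $U$ and the joint probability. It reverses the sign of $G_\Gamma$ and leaves the other terms unchanged. The cross terms therefore vanish, and

$$
\operatorname{Var}G\le5\,\mathbb E\Big[\sum_\Gamma G_\Gamma^2;\ |U|\le M/2\Big]+o(1). \tag{15}
$$

Let $E_\Gamma(s)$ be $d^{-1}$ times the sum of $e_{y'}(s_i,s_j)$ over the bonds touching $\Gamma$. Then

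$$
|G_\Gamma|\le4\ell|\Gamma|+E_\Gamma(s)+E_\Gamma(s'). \tag{16}
$$

*Sizes of components.* A cube that is mixed for $U$ is mixed for one of the two copies. So Lemma 10 applies to $U$. Outside the exceptional event, $|U|\le M/2$ forces $U$ to be the minority, and then $\sum_\Gamma|\Gamma|^2\le\sum_\gamma|\Delta(\gamma)|^2$. Consequently

$$
\mathbb E\Big[\sum_\Gamma|\Gamma|^2;\ |U|\le M/2\Big]\le M\sum_{k\ge1}(k+1)^{2d}(C\eta)^k+M^2e^{-\eta L}\le C\eta M. \tag{17}
$$

*Energies of components.* Fix a connected set $\Gamma$ of $k$ sites, and suppose that $s=\sigma$ on its outer neighbours. Resetting $s$ to $\sigma$ on $\Gamma$ is at most $q^k$-to-one. It multiplies the probability by at least $e^{E_\Gamma(s)-k}$, because $E_\Gamma(\sigma)\le2kq^{-1/2}\le k$. Since $t^2e^{-t}$ decreases for $t\ge2$, summing over $\Gamma$ gives

$$
\mathbb E\sum_\Gamma E_\Gamma(s)^2\,\mathbf 1\{E_\Gamma(s)\ge3\ell|\Gamma|\}\le M\sum_{k\ge1}(Cq)^k(3\ell k)^2q^{-3k}\le CM\ell^2q^{-2}. \tag{18}
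$$

The same bound holds for $s'$. Inserting (16)–(18) into (15) proves (14). ∎

## Appendix D. Stable communities

*Proof of Proposition 1.* Symmetric Nash equilibria exist by Glicksberg's fixed-point theorem [22], and they are stable by definition.

For the other two cases, constants may depend on $q$ and $K$ but not on $L$. The function $F_L$ is bounded, and its Lipschitz constant in $x$ is $O(M)$. Hence the set where $F_L\ge\max F_L-1/M$ has volume at least a constant times $M^{-q(q+1)}$.

A stationary state of the Langevin dynamics is a solution of $\rho\propto e^{MF_L(\cdot\,;\rho)/T}$. One exists by Schauder's theorem. The volume bound gives

$$\rho\big(F_L\le\max F_L-\delta\big)=O\big(M^{q(q+1)}e^{-M\delta/T}\big)\qquad\text{for each }\delta>0,$$

which implies stability.

For $\nu=0$ the game is antisymmetric, so every community has mean fitness zero. We use the standard representation of the replicator dynamics by its time average $\bar\rho_t$ [23]. Since $F_L$ is linear in $\rho$,

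$$\rho_t=\rho_0\,e^{MtF_L(\cdot\,;\bar\rho_t)} .$$

The right side integrates to one. The volume bound then gives $\max F_L(\cdot\,;\bar\rho_t)=O(\log M/M)$, uniformly in $t\ge1$. ∎
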